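# Construction of best Bregman approximations without reflexivity or constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that stores two affine cuts is given for minimizing a convex function with weakly compact level sets, such as a Bregman distance, over a countable intersection of closed convex sets in any Banach space. Each set must be visited infinitely often and the cuts must satisfy a focusing condition, but no constraint qualification is needed. For feasible problems the outputs converge in value and cluster weakly at solutions. They converge strongly if the function is strictly convex and Kadec–Klee. In the dual of a separable space, with the weak* topology, the method applies when the function has a norm separable domain. Otherwise, no deterministic first-order method converges for all Lipschitz convex constraints.

## 1. Problem statement

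Let $\mathcal X$ be a real Banach space and let $\mathcal Y$ be a closed subspace of $\mathcal X^*$ such that $\|x\|=\sup\{\langle x,x^*\rangle\mid x^*\in\mathcal Y,\ \|x^*\|\le1\}$ for every $x\in\mathcal X$. Write $\sigma=\sigma(\mathcal X,\mathcal Y)$. This is the weak topology if $\mathcal Y=\mathcal X^*$ and the weak* topology if $\mathcal X=\mathcal Y^*$. Let $\varphi\colon\mathcal X\to[0,+\infty]$ be a proper convex function such that
$$(\forall t\in\mathbb R)\quad \operatorname{lev}_{\le t}\varphi\ \text{ is sequentially }\sigma\text{-compact}.\tag{1.1}$$
Given a nonempty countable family $(S_i)_{i\in I}$ of $\sigma$-closed convex sets, put
$$S=\operatorname{dom}\varphi\cap\bigcap_{i\in I}S_i\quad\text{and}\quad\mu=\inf\varphi(S)\in[0,+\infty].$$
We consider the problem
$$\text{find }\overline x\in S\text{ such that }\varphi(\overline x)=\mu,\tag{1.2}$$
and denote its solution set by $Z$. The model case is $\varphi=D(\cdot,q)$, where $D(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$ is the Bregman distance of a convex function $f$.

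Extending a method of Haugazeau [15], Bauschke and Combettes [3, Thm. 4.7] solve this case by successive $D$-projections of $q$ onto intersections of two half-spaces. Besides a focusing condition on the operators that generate the half-spaces, they assume the following.

- **(H1)** $\mathcal X$ is reflexive, $f$ is Legendre [1], and $q\in U=\operatorname{int}\operatorname{dom}f$.
- **(H2)** $U\cap\bigcap_{i\in I}S_i\ne\varnothing$.
- **(H3)** For sequences in $U$ with $(v_n)$ bounded, $D(y_n,v_n)\to0$ implies $y_n-v_n\to0$.
- **(H4)** For each $i$, the gaps between visits to $S_i$ are bounded.

Assumptions (H1)–(H3) remain in the later strong convergence results of [8, 20]. Shrinking projection methods relax the geometry [16] or the focusing condition [2], but they retain all past cuts and stay within reflexive spaces. More general objectives are treated in [7], under reflexivity and a uniform convexity assumption, and random activation is treated in [18], in Hilbert spaces. The aggregation methods of [13, 17] concern constraints with values in a Euclidean or Hilbert space.

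A basic problem excluded by (H1) is Csiszár's $I$-projection in $L^1$ [9]. Even in $\mathbb R^N$, (H2) excludes entropy problems whose solution has a zero entry. The Dykstra-type procedure of [4] allows general probability measures, but it requires finitely many sets, the $I$-projection onto each of them, and an additional assumption on the iterates.

We modify the Haugazeau step so that (H1)–(H4) can all be dropped. Theorem 4.3 applies whenever $\mathcal Y=\mathcal X^*$ or $\operatorname{dom}\varphi$ is norm separable. It requires that each set be visited infinitely often and that the cuts satisfy a focusing condition, which is automatic for subgradient cuts of $\sigma$-lower semicontinuous convex functions that are bounded on bounded sets. The method always determines $\mu$ in the limit. When $S\neq\varnothing$, it selects a subsequence of its iterates which converges in value and clusters at solutions. This subsequence converges strongly if $\varphi$ is strictly convex and Kadec–Klee.

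With the operators of [3], and under (H1) and (H3), the whole orbit converges strongly without (H4), provided only that $S\ne\varnothing$, that each $S_i$ meets $U$, and that the operators are focusing (Corollary 5.2). The original iteration can break down in that situation. Finally, for separable $\mathcal Y$, separability of $\operatorname{dom}\varphi$ is necessary for any deterministic first-order method to converge for all Lipschitz convex constraints (Theorem 5.8).

Regularizers and the basic step are introduced in Section 2, and the algorithm in Section 3. Convergence is proved in Section 4. Section 5 gives the applications and the converse.

We write $\to$ for strong convergence and $\rightharpoonup$ for $\sigma$-convergence, and we set $t^+=\max\{t,0\}$. The class $\mathcal A$ consists of the affine functions $a=\langle\cdot,a^*\rangle+a(0)$ with $a^*\in\mathcal Y$. By uniform boundedness, $\sigma$-convergent sequences are bounded, and hence so are the level sets of $\varphi$. Both $\varphi$ and the norm are sequentially $\sigma$-lower semicontinuous (l.s.c.).

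## 2. Preliminaries

### 2.1. Regularizers

A function $\rho\colon\operatorname{dom}\varphi\to\mathbb R$ is *Kadec–Klee* if, within $\operatorname{dom}\varphi$, the relations $x_n\rightharpoonup x$ and $\rho(x_n)\to\rho(x)$ imply $x_n\to x$.

**Definition 2.1.** A *regularizer* is a function $r\colon\operatorname{dom}\varphi\to[0,+\infty[$ with the following properties.

(a) It is convex, sequentially $\sigma$-l.s.c., and bounded on bounded sets.

(b) If $\eta>0$, $x^*\in\mathcal Y$, and $x$ minimizes $\varphi+\eta r+x^*$, then every minimizing sequence of this function converges strongly to $x$.

Here $\varphi+\eta r=+\infty$ outside $\operatorname{dom}\varphi$. Property (b) is a form of pointwise total convexity [6]. Part (i) below is in the spirit of the strong rotundity of Borwein and Lewis [5], and the separable construction in (ii) adapts Kadec's renorming idea.

**Proposition 2.2.**

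(i) *Suppose that $r$ satisfies (a) and that one of $\varphi$ and $r$ is strictly convex and Kadec–Klee on $\operatorname{dom}\varphi$. Then $r$ is a regularizer.*

(ii) *If $\mathcal Y=\mathcal X^*$, or if $\operatorname{dom}\varphi$ is norm separable, then a strictly convex Kadec–Klee regularizer exists.*

*Proof.* (i): Let $x$ minimize the strictly convex function $F=\varphi+\eta r+x^*$. Suppose that a minimizing sequence satisfies $\|x_n-x\|\ge\theta>0$. Moving $x_n$ along the segment towards $x$, we may assume that $\|x_n-x\|=\theta$. Then $(\varphi(x_n))$ is bounded, so after extraction $(x_n)$ has a $\sigma$-limit. This limit minimizes $F$, and hence equals $x$. Thus $(\varphi+\eta r)(x_n)\to(\varphi+\eta r)(x)$. Since both summands are l.s.c., $\varphi(x_n)\to\varphi(x)$ and $r(x_n)\to r(x)$. Therefore $x_n\to x$, a contradiction.

(ii): If $\mathcal Y=\mathcal X^*$, the closed span of $\operatorname{dom}\varphi$ is generated by countably many weakly compact sets, so it is weakly compactly generated. By Troyanski's theorem [22], every such space has an equivalent locally uniformly rotund norm. The square of this norm satisfies (a) and is strictly convex and Kadec–Klee.

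If instead $(p_j)_{j\in\mathbb N}$ is dense in $\operatorname{dom}\varphi$, set
$$r(x)=\sum_{j\in\mathbb N}\frac{\|x-p_j\|}{2^j(1+\|p_j\|)}.$$
Then (a) holds. Let $m=(x+y)/2$. If $2r(m)=r(x)+r(y)$, then $2\|m-p_j\|=\|x-p_j\|+\|y-p_j\|\ge\|x-y\|$ for all $j$, and density gives $x=y$. Next, let $x_n\rightharpoonup x$ and $r(x_n)\to r(x)$. Each term of the series is l.s.c., as is the sum of the remaining terms. Hence $\|x_n-p_j\|\to\|x-p_j\|$ for all $j$, and $\varlimsup\|x_n-x\|\le2\inf_j\|x-p_j\|=0$.

In both cases, (i) applies. $\square$

In particular, $r=0$ is a regularizer when $\varphi$ itself is strictly convex and Kadec–Klee.

### 2.2. The two-cut step

**Lemma 2.3.** *Let $\phi=\varphi+\eta r$, where $\eta>0$ and $r$ is a regularizer, and let $a,b\in\mathcal A$. There exists $(x,\alpha,\beta)\in\operatorname{dom}\varphi\times[0,1]^2$ such that*
$$x\text{ minimizes }\phi+\alpha a+\beta b,\qquad\alpha a(x)=a^+(x),\qquad\beta b(x)=b^+(x).\tag{2.1}$$

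*Proof.* By (1.1), the function $\phi+a^++b^+$ has a minimizer $x$. The function
$$v(s,t)=\inf\big(\phi+(a+s)^++(b+t)^+\big)(\mathcal X)$$
is finite and convex on $\mathbb R^2$, and it is nondecreasing and 1-Lipschitz in each variable. It therefore has a subgradient $(\alpha,\beta)\in[0,1]^2$ at the origin. For every $y\in\mathcal X$,
$$\phi(y)\ge v(-a(y),-b(y))\ge\phi(x)+a^+(x)+b^+(x)-\alpha a(y)-\beta b(y).$$
Since $\alpha a\le a^+$ and $\beta b\le b^+$, the choice $y=x$ gives the two equalities in (2.1). The minimality of $x$ follows. $\square$

We denote by $Q(\phi,a,b)$ the set of triples in $\operatorname{dom}\varphi\times[0,1]^2$ that satisfy (2.1).

## 3. A penalized Haugazeau scheme

Fix a regularizer $r$ and two sequences $(\varepsilon_k)$ and $(\eta_k)$ of positive numbers decreasing to $0$. Set $\varphi_k=\varphi+\eta_kr$. Fix also nonempty finite sets $I_0\subset I_1\subset\cdots$ with union $I$.

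**Algorithm 3.1.** *Let $x_0$ minimize $\varphi_0$, and set $a_0=0$, $k_0=0$, and $J_0=\varnothing$. At iteration $n$, write $k=k_n$ and choose $\mathrm i(n)\in I$ and a cut $c_n\in\mathcal A$ such that*
$$\|c_n^*\|\le1\quad\text{and}\quad c_n\le0\ \text{ on }S_{\mathrm i(n)}\cap\operatorname{dom}\varphi.\tag{3.1}$$
*Put $h_n=(1+\|a_n^*\|)c_n$ and perform one of the following steps.*

**(A)** *If $h_n(x_n)>2\varepsilon_k$, take $(x_{n+1},\alpha_n,\beta_n)\in Q(\varphi_k,a_n,h_n-\varepsilon_k)$ and set*
$$a_{n+1}=\alpha_na_n+\beta_nh_n,\qquad k_{n+1}=k,\qquad J_{n+1}=\varnothing.$$

**(B)** *If $h_n(x_n)\le2\varepsilon_k$ and $I_k\not\subset J_n\cup\{\mathrm i(n)\}$, set*
$$(x_{n+1},a_{n+1},k_{n+1})=(x_n,a_n,k),\qquad J_{n+1}=J_n\cup\{\mathrm i(n)\}.$$

**(C)** *Otherwise, output $z_k=x_n$, take $(x_{n+1},\alpha_n,\beta_n)\in Q(\varphi_{k+1},a_n,0)$, and set*
$$a_{n+1}=\alpha_na_n,\qquad k_{n+1}=k+1,\qquad J_{n+1}=\varnothing.$$

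The iterations with $k_n=k$ form *stage* $k$. The set $J_n$ lists the indices whose tests the current point has passed.

**Remark 3.2.** Haugazeau's step minimizes $\varphi$ subject to an aggregate cut and a new cut. Step (A) differs in two respects. First, the cuts are penalized rather than imposed, so the step always exists. Second, the new cut is loosened by $\varepsilon_k$ in the subproblem but enters the aggregate at full strength. This yields a gain that is *linear* in $\beta_n$, which takes the place of uniform convexity.

The use of such a gain to bound the length of a path recalls the proof of Ekeland's principle [12], and the weight $1+\|a_n^*\|$ recalls Cerami's form of the Palais–Smale condition. Decreasing tolerances are classical in constraint dropping schemes [14], and $\eta_kr$ is a Tikhonov term.

Define
$$\psi_n=\varphi_{k_n}(x_n)+a_n(x_n)\quad\text{and}\quad\Delta_n=\varphi_{k_n}+a_n-\psi_n.$$

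**Proposition 3.3.** *For any choice of cuts satisfying (3.1), Algorithm 3.1 is well defined. With $k=k_n$, the following hold.*

(i) *$a_n\le0$ on $S$, $a_n(x_n)\ge0$, and $x_n$ minimizes $\varphi_k+a_n$. In particular, $\Delta_n\ge0$.*

(ii) *$\varphi_k(x_n)\le\psi_n$, and $\psi_n+\Delta_n(y)\le\varphi_k(y)$ for every $y\in S$.*

(iii) *In step (A),*
$$\psi_{n+1}\ge\psi_n+\Delta_n(x_{n+1})+\big(h_n(x_{n+1})-\varepsilon_k\big)^++\varepsilon_k\beta_n.$$

(iv) *In step (C), $\psi_{n+1}\ge\psi_n+\Delta_n(x_{n+1})-\eta_kr(x_{n+1})$.*

*Proof.* Lemma 2.3 supplies $x_0$ and all the required triples. We prove (i) by induction. It holds for $n=0$ and is unaffected by (B). The inequality $a_n\le0$ on $S$ is preserved by (3.1).

In step (A), (2.1) shows that $x_{n+1}$ minimizes $\varphi_k+a_{n+1}$ and that
$$a_{n+1}(x_{n+1})=a_n^+(x_{n+1})+\big(h_n(x_{n+1})-\varepsilon_k\big)^++\varepsilon_k\beta_n.$$
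In step (C), $x_{n+1}$ minimizes $\varphi_{k+1}+a_{n+1}$ and $a_{n+1}(x_{n+1})=a_n^+(x_{n+1})$. This proves (i). Since $a_n^+\ge a_n$ and $\varphi_{k+1}\ge\varphi$, the same identities give (iii) and (iv). Finally, (ii) follows from (i). $\square$

Thus $\Delta_n(y)$ is the Bregman distance of $\varphi_{k_n}$ from $y$ to $x_n$, taken with the subgradient $-a_n^*$. The next result is the heart of the analysis.

**Proposition 3.4.** *Suppose that every index is chosen infinitely often. If some stage never ends, then $\psi_n\to+\infty$ and $S=\varnothing$.*

*Proof.* Suppose that $k_n=k$ for all $n\ge N$, and consider only such $n$. Step (C) does not occur. Step (A) occurs infinitely often, since otherwise $J_n$ would eventually contain $I_k$. Put $(\alpha_n,\beta_n)=(1,0)$ in step (B), so that $a_{n+1}=\alpha_na_n+\beta_nh_n$ throughout.

The sequence $(\psi_n)_{n\ge N}$ is nondecreasing. Assume that it is bounded. By Proposition 3.3(iii), $\sum\beta_n<+\infty$, and $(h_n(x_{n+1})-\varepsilon_k)^+\to0$ along the steps (A). Since
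$$1+\|a_{n+1}^*\|\le(1+\beta_n)(1+\|a_n^*\|),$$
the number $\kappa=\sup_{n\ge N}(1+\|a_n^*\|)$ is finite, and $\|h_n^*\|\le\kappa$. Using $\|a_{n+1}^*\|\le\alpha_n\|a_n^*\|+\kappa\beta_n$, we obtain
$$\|a_{n+1}^*-a_n^*\|\le(1-\alpha_n)\|a_n^*\|+\kappa\beta_n\le\|a_n^*\|-\|a_{n+1}^*\|+2\kappa\beta_n.$$
Summation shows that $(a_n^*)$ converges strongly to some $a^*\in\mathcal Y$.

Set $F=\varphi_k+a^*$. By Proposition 3.3(i)–(ii), $(x_n)$ lies in a level set of $\varphi$ and
$$(\forall y\in\mathcal X)\quad F(x_n)\le F(y)+\|x_n-y\|\,\|a_n^*-a^*\|.$$
Hence $(x_n)$ is a minimizing sequence of $F$. It has a $\sigma$-convergent subsequence, whose limit minimizes $F$. By Definition 2.1(b), $(x_n)$ converges strongly. Along the steps (A), it follows that
$$\varepsilon_k<h_n(x_n)-\varepsilon_k\le\big(h_n(x_{n+1})-\varepsilon_k\big)^++\kappa\|x_n-x_{n+1}\|\to0,$$
which is impossible. Thus $\psi_n\to+\infty$, and Proposition 3.3(ii) forces $S=\varnothing$. $\square$

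## 4. Main result

The cut $c_n=0$ satisfies (3.1), so some requirement must tie the cuts to the sets. Item (ii) below plays the role of [3, Condition 4.4].

**Condition 4.1.**

(i) Every $i\in I$ is chosen infinitely often.

(ii) If $(p_n)$ is strictly increasing, $\mathrm i(p_n)\equiv i$, $x_{p_n}\rightharpoonup x$, and $h_{p_n}^+(x_{p_n})\to0$, then $x\in S_i$.

**Lemma 4.2.** *If stage $k$ ends and $i\in I_k$, there is an iteration $p$ such that*
$$k_p=k,\qquad\mathrm i(p)=i,\qquad x_p=z_k,\qquad h_p(x_p)\le2\varepsilon_k.\tag{4.1}$$
*If all stages end and Condition 4.1(ii) holds, then the limit of every $\sigma$-convergent subsequence of $(z_k)$ lies in $\bigcap_{i\in I}S_i$.*

*Proof.* The set $J_n$ is emptied at every step that can change the point or the stage. When stage $k$ ends, every index in $I_k$ has therefore passed its test at $z_k$ during that stage. This is (4.1). Each $i$ belongs to $I_k$ for all large $k$, so Condition 4.1(ii) gives the second assertion. $\square$

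Recall that a regularizer is available whenever $\mathcal Y=\mathcal X^*$ or $\operatorname{dom}\varphi$ is norm separable.

**Theorem 4.3.** *Consider an orbit of Algorithm 3.1, run with a regularizer $r$, that satisfies Condition 4.1. Then $\psi_n\to\mu$. If $S\ne\varnothing$, then all stages end and the following hold.*

(i) *$\varphi(z_k)\to\mu$, and every subsequence of $(z_k)$ has a further subsequence that $\sigma$-converges to a point of $Z$.*

(ii) *If $Z=\{\overline x\}$, then $z_k\rightharpoonup\overline x$. If, in addition, $\varphi$ is Kadec–Klee, then $z_k\to\overline x$.*

(iii) *If $r=0$ and $\overline x\in Z$, then $\Delta_n(\overline x)\le\mu-\psi_n\to0$.*

(iv) *If $r$ is strictly convex and Kadec–Klee and $\varliminf(\varphi(z_k)-\mu)/\eta_k\ge0$, then $(z_k)$ converges strongly to the minimizer of $r$ on $Z$.*

*Proof.* If some stage never ends, Proposition 3.4 gives $S=\varnothing$ and $\psi_n\to+\infty=\mu$. Assume therefore that all stages end, and let $m_k$ be the last iteration of stage $k$. Since $\eta_{k_n}\to0$, Proposition 3.3(ii) yields $\varlimsup\psi_n\le\mu$.

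Let $t$ be a real number with $t>\varliminf\psi_n$. Since $(\psi_n)$ is nondecreasing within each stage, $\psi_{m_k+1}\le t$ for infinitely many $k$. For these $k$, we have $x_{m_k+1}\in\operatorname{lev}_{\le t}\varphi$, and Proposition 3.3(iv) gives
$$\varphi(z_k)\le\psi_{m_k}\le t+\eta_k\sup r(\operatorname{lev}_{\le t}\varphi).$$
The supremum is finite. By (1.1), a subsequence of these outputs $\sigma$-converges to a point $z$ with $\varphi(z)\le t$. Lemma 4.2 gives $z\in S$, so $\mu\le t$. We conclude that $\psi_n\to\mu$.

(i): Since $\varphi(z_k)\le\psi_{m_k}\to\mu<+\infty$, the outputs lie in a level set of $\varphi$. Every subsequence thus has a further subsequence with a $\sigma$-limit $z$, and $z\in S$ by Lemma 4.2. Along this further subsequence,
$$\mu\le\varphi(z)\le\varliminf\varphi(z_k)\le\varlimsup\varphi(z_k)\le\mu.$$

(ii): This follows from (i).

(iii): Take $y=\overline x$ in Proposition 3.3(ii).

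(iv): The set $Z$ is nonempty, convex, and sequentially $\sigma$-compact, so $r$ has a unique minimizer $\overline x$ on it. By Proposition 3.3(ii),
$$\varphi(z_k)+\eta_kr(z_k)\le\mu+\eta_kr(\overline x).$$
Hence $\varlimsup r(z_k)\le r(\overline x)$, and every subsequential limit in (i) equals $\overline x$. It follows that $z_k\rightharpoonup\overline x$ and $r(z_k)\to r(\overline x)$. Therefore $z_k\to\overline x$. $\square$

## 5. Applications

### 5.1. Best $D$-approximation via $\mathfrak B$-class operators

Assume (H1) and (H3), and let $\mathcal Y=\mathcal X^*$ and $\varphi=D(\cdot,q)$. Assume also that $S_i\cap U\ne\varnothing$ for each $i$.

For a Legendre function, $D(\cdot,q)$ is coercive and $\operatorname{dom}\partial f=U$ [1, Lemma 7.3(v) and Thm. 5.6]. Thus (1.1) holds. Moreover, if $x$ minimizes $\varphi+a$ with $a\in\mathcal A$, then
$$x\in U,\qquad\nabla f(x)=\nabla f(q)-a^*,\qquad\varphi+a-(\varphi+a)(x)=D(\cdot,x).\tag{5.1}$$
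Property (H3) extends to $y_n\in\operatorname{dom}f$. Indeed, the midpoint $m_n=(y_n+v_n)/2$ lies in $U$, and $D(m_n,v_n)\le D(y_n,v_n)/2$. In view of (5.1), $r=0$ is a regularizer.

Put $H(x,u)=\{y\mid\langle y-u,\nabla f(x)-\nabla f(u)\rangle\le0\}$. As in [3], $\mathfrak B$ is the class of set-valued operators $T$ with domain $U$ and range in $U$ such that $\operatorname{Fix}T\subset H(x,u)$ whenever $u\in Tx$.

**Algorithm 5.1.** *Run Algorithm 3.1 with $r=0$ and the following cuts. Choose $T_n\in\mathfrak B$ with $S_{\mathrm i(n)}\cap U\subset\operatorname{Fix}T_n$, and $u_n\in T_nx_n$. Put $w_n^*=\nabla f(x_n)-\nabla f(u_n)$ and $c_n=\langle\cdot-u_n,w_n^*\rangle/\|w_n^*\|$, with $c_n=0$ if $w_n^*=0$.*

By (5.1), the iterates remain in $U$ and $\Delta_n=D(\cdot,x_n)$. Requirement (3.1) holds because $S_i\cap U$ is dense in $S_i\cap\operatorname{dom}f$.

**Corollary 5.2.** *Suppose that $S\ne\varnothing$ and that Algorithm 5.1 chooses every index infinitely often.*

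(i) *Suppose that, for every strictly increasing $(p_n)$ with $\mathrm i(p_n)\equiv i$,*
$$\big(x_{p_n}\rightharpoonup x\ \text{ and }\ u_{p_n}-x_{p_n}\to0\big)\ \Rightarrow\ x\in S_i.\tag{5.2}$$
*Then (1.2) has a unique solution $\overline x$, and $x_n\to\overline x$.*

(ii) *If (H2) holds, then $x_{n+1}-x_n\to0$ and $u_n-x_n\to0$, whether or not (5.2) holds.*

*Proof.* The orbit is bounded because $\varphi(x_n)\le\psi_n\le\mu$. Furthermore,
$$D(u_n,x_n)\le D(u_n,x_n)+D(x_n,u_n)=\|w_n^*\|c_n(x_n).\tag{5.3}$$
Fix $z\in U$, and choose $\rho,M>0$ such that $f(z+\rho e)\le f(z)+M$ whenever $\|e\|\le1$. For $u\in U$, the inequalities $D(z+\rho e,u)\ge0$ give $\rho\|\nabla f(u)\|\le M+D(z,u)$. If $z\in S_{\mathrm i(n)}$, then
$$D(z,x_n)=D(z,u_n)+D(u_n,x_n)-\langle z-u_n,w_n^*\rangle\ge D(z,u_n),$$
and consequently
$$\rho\max\{\|\nabla f(x_n)\|,\|\nabla f(u_n)\|\}\le M+D(z,x_n).\tag{5.4}$$

(i): Fix $i$ and take $z\in S_i\cap U$. We have $D(z,x_n)=\Delta_n(z)\le\varphi(z)+\|z-x_n\|\|a_n^*\|$. By (5.4), there is a constant $\kappa_i$ such that $\|w_n^*\|\le\kappa_i(1+\|a_n^*\|)$ whenever $\mathrm i(n)=i$. For these $n$, (5.3) yields $D(u_n,x_n)\le\kappa_ih_n(x_n)$. Hence (H3) and (5.2) imply Condition 4.1(ii).

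By Theorem 4.3, $Z\ne\varnothing$ and $D(\overline x,x_n)\to0$ for every $\overline x\in Z$. The extended form of (H3) gives $x_n\to\overline x$, which also proves uniqueness.

(ii): By Proposition 3.3, $D(x_{n+1},x_n)\le\psi_{n+1}-\psi_n\to0$, so $x_{n+1}-x_n\to0$. Take $z\in S\cap U$. Then $D(z,x_n)\le\varphi(z)$, so (5.1) and (5.4) show that $(w_n^*)$, $(a_n^*)$, and $(h_n^*)$ are bounded. Proposition 3.4 gives $k_n\to+\infty$. Using Proposition 3.3(iii) in step (A), and the test itself in the other steps, we get
$$0\le c_n(x_n)\le h_n(x_n)\le2\varepsilon_{k_n}+\psi_{n+1}-\psi_n+\|h_n^*\|\|x_{n+1}-x_n\|\to0.$$
Now apply (5.3) and (H3). $\square$

**Remark 5.3.** Under (H2), part (ii) shows that (5.2) follows from [3, Condition 4.4], read for the present orbits. Corollary 5.2 therefore reaches the conclusion of [3, Thm. 4.7] with the same operators under weaker assumptions. Property (5.2) holds for $D$-projectors, since then $u_{p_n}\in S_i$. It is also the property verified for subgradient projectors and resolvents in [3, Cors. 5.4 and 5.7], under the assumptions made there on these operators.

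**Example 5.4.** Let $f$ be the Boltzmann–Shannon entropy on $\mathbb R^3$, which satisfies (H3) by (5.6) below. Take $q=(1,1,1)$ and
$$S_1=\{\xi_1+\xi_2\le1\},\qquad S_2=\{\xi_1\ge1\},\qquad S_3=\{\xi_3\ge2\}.$$
With cyclic $D$-projections, the algorithm of [3] first moves to $(1/2,1/2,1)$. Its next two half-spaces are $S_1$ and $S_2$, whose intersection misses $U$. The minimizer $(1,0,1)$ of $\varphi$ on this intersection is infeasible and $f$ has no gradient there, so that iteration cannot continue. Algorithm 5.1, with the same projectors, converges to the solution $(1,0,2)$.

### 5.2. Best approximation from convex inequalities

Return to the general setting. Let $S_i=\operatorname{lev}_{\le0}g_i$, where $g_i\colon\mathcal X\to\mathbb R$ is convex, $\sigma$-l.s.c., and bounded on bounded sets. Each $g_i$ is the supremum of its minorants in $\mathcal A$. When $\mathcal Y=\mathcal X^*$, every nonempty closed convex set has this form, with $g_i$ its distance function.

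**Algorithm 5.5.** *Run Algorithm 3.1 with $c_n=\ell_n/\max\{1,\|\ell_n^*\|\}$, where $\ell_n\in\mathcal A$ satisfies $\ell_n\le g_{\mathrm i(n)}$ and $\ell_n(x_n)\ge g_{\mathrm i(n)}(x_n)-\varepsilon_n$.*

**Corollary 5.6.** *Suppose that Algorithm 5.5 chooses every index infinitely often.*

(i) *Condition 4.1 holds, and hence Theorem 4.3 applies.*

(ii) *Suppose that $I$ is finite and that $\max_ig_i(y)<0$ for some $y\in\operatorname{dom}\varphi$. If $r$ is strictly convex and Kadec–Klee and $\varepsilon_k/\eta_k\to0$, then $(z_k)$ converges strongly to a solution.*

*Proof.* (i): If $\mathrm i(n)=i$ and $\|e\|\le1$, then $\langle e,\ell_n^*\rangle\le g_i(x_n+e)-g_i(x_n)+\varepsilon_0$. For each $i$ and each bounded set $B$, there is thus a constant $\kappa$ such that
$$\big(\mathrm i(n)=i\ \text{ and }\ x_n\in B\big)\ \Rightarrow\ g_i(x_n)\le\varepsilon_n+\kappa h_n^+(x_n).\tag{5.5}$$
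Condition 4.1(ii) follows by lower semicontinuity.

(ii): The outputs are bounded, and $p\ge k$ in (4.1). By (5.5), there is a constant $\kappa$ such that $\max_ig_i(z_k)\le s_k=(1+2\kappa)\varepsilon_k$ for all large $k$. Put $\gamma=-\max_ig_i(y)$. Then $(\gamma z_k+s_ky)/(\gamma+s_k)\in S$, and convexity gives $\varphi(z_k)-\mu\ge-s_k\varphi(y)/\gamma$. Theorem 4.3(iv) applies. $\square$

Under (H1), part (ii) gives strong convergence for every Legendre function. This includes the function of [3, Example 2.5], for which $D$-convergence does not imply strong convergence.

### 5.3. Best approximation in relative entropy

Let $\mathsf P$ be a probability measure, $\mathcal X=L^1(\mathsf P)$, and $\mathcal Y=L^\infty(\mathsf P)$. For $y\ge0$ and $x>0$, put
$$D(y,x)=\int\big(y\ln(y/x)-y+x\big)\,d\mathsf P.$$
Let $\varphi=D(\cdot,1)$ on the positive cone and $\varphi=+\infty$ elsewhere. If $S$ consists of probability densities, (1.2) defines the $I$-projection of $\mathsf P$ onto $S$.

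**Corollary 5.7.** *Let $(S_i)_{i\in I}$ be closed convex subsets of $L^1(\mathsf P)$, represented as in Section 5.2, whose intersection contains a point at which $\varphi$ is finite. Then $r=0$ is a regularizer. If Algorithm 5.5 is run with $r=0$ and chooses every index infinitely often, then $x_n=\exp(-a_n^*)$, the solution $\overline x$ is unique, $D(\overline x,x_n)\to0$, and $\|x_n-\overline x\|_1\to0$.*

*Proof.* The level sets of $\varphi$ are convex, uniformly integrable, and closed by Fatou's lemma. The Dunford–Pettis theorem gives (1.1). The inequality $s\ln(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$ and Cauchy–Schwarz give the classical estimate, valid for any measure,
$$\|y-x\|_1^2\le2(\|x\|_1+\|y\|_1)D(y,x).\tag{5.6}$$
For $a\in\mathcal A$ and $x=\exp(-a^*)$, direct calculation gives $\varphi+a-(\varphi+a)(x)=D(\cdot,x)$. By (5.6), $r=0$ is therefore a regularizer. Also, $x_n=\exp(-a_n^*)$ and $\Delta_n=D(\cdot,x_n)$.

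By Corollary 5.6(i) and Theorem 4.3, $Z\neq\varnothing$ and $D(\overline x,x_n)\to0$ for every $\overline x\in Z$. Strong convergence and uniqueness follow from (5.6). $\square$

In this setting, a triple in $Q(\varphi,a,b)$ is obtained by maximizing the smooth concave function
$$(\alpha,\beta)\mapsto\alpha a(0)+\beta b(0)-\int\exp(-\alpha a^*-\beta b^*)\,d\mathsf P$$
over the unit square.

### 5.4. When best approximations can be constructed

Let $\mathcal G$ be the class of 1-Lipschitz, $\sigma$-l.s.c. convex functions $g\colon\mathcal X\to\mathbb R$ for which (1.2), with the single set $\operatorname{lev}_{\le0}g$, has exactly one solution.

A *first-order method* is a deterministic rule which, at step $n$, uses $\varphi$ and the previous answers to choose a query $v_n\in\mathcal X$, a tolerance $e_n>0$, and an estimate $w_n\in\mathcal X$. The answer consists of the value $g(v_n)$ and a minorant $\ell\in\mathcal A$ of $g$ with $\ell(v_n)\ge g(v_n)-e_n$. No limit is placed on memory or computation. The method is *convergent* if, for every $g\in\mathcal G$ and all admissible answers, $(w_n)$ $\sigma$-converges to the solution.

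The proof below combines a resisting oracle in the style of Nemirovsky and Yudin [19] with a condensation argument familiar from Stegall's work [21]. A related game characterizes the Radon–Nikodým property [10].

**Theorem 5.8.** *Suppose that $\mathcal Y$ is separable. A convergent first-order method exists if and only if $\operatorname{dom}\varphi$ is norm separable.*

*Proof.* If $\operatorname{dom}\varphi$ is separable, run Algorithm 5.5 with the regularizer of Proposition 2.2(ii). Let $w_n$ be the latest output, or $x_0$ before the first output. Corollary 5.6(i) and Theorem 4.3(ii) give convergence.

Conversely, suppose that $\operatorname{dom}\varphi$ is not separable. Then some level set $K$ of $\varphi$ is not separable. For some $\theta>0$, it contains an uncountable set $E$ whose points are at mutual distance at least $2\theta$. Since $K$ is bounded and $\mathcal Y$ is separable, $(E,\sigma)$ is second countable. After deleting the union of its countable relatively open subsets, which is countable, we may assume that every nonempty relatively open subset of $E$ is uncountable.

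Fix a method. Set $E_0=E$ and $t_n=\theta/4-2^{-n}\theta/8$. Suppose that a nonempty relatively open set $E_n\subset E$ has been constructed and that the method queries $v_n$. Then
$$R_n=\sup_{y\in E_n}\|v_n-y\|\in[\theta,+\infty[.$$
Choose $y_n\in E_n$ and $y_n^*\in\mathcal Y$ with $\|y_n^*\|\le1$ and $\langle v_n-y_n,y_n^*\rangle>R_n-t_{n+1}+t_n$. Put
$$\ell_n=\langle\cdot-v_n,y_n^*\rangle+R_n-t_{n+1},\qquad E_{n+1}=\{y\in E_n\mid\ell_n(y)<-t_n\}.$$
The set $E_{n+1}$ is relatively open and contains $y_n$. Answer the query with a function among $\ell_0,\dots,\ell_n$ that is largest at $v_n$, together with its value there.

Later functions do not invalidate this answer. Indeed, if $m>n$, then $y_m\in E_n$, so
$$\ell_m(v_n)\le\ell_m(y_m)+\|v_n-y_m\|<R_n-t_m\le\ell_n(v_n).\tag{5.7}$$

Let $y\in K$ be the $\sigma$-limit of a subsequence of $(y_n)$. For every $n$, we have $\ell_n(y)\le-\theta/8$ and $\|v_n-y\|\le R_n$. For each $p\in K$ with $\|p-y\|\le\theta/8$, define
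$$g_p=\max\Big\{\sup_{m\in\mathbb N}\ell_m,\ \tfrac12\|\cdot-p\|\Big\}.$$
Then $g_p(p)=0$ and $\operatorname{lev}_{\le0}g_p=\{p\}$. Hence $g_p\in\mathcal G$, with solution $p$. Moreover,
$$\tfrac12\|v_n-p\|\le R_n/2+\theta/16\le R_n-\theta/4\le\ell_n(v_n).$$
Together with (5.7), this shows that all the answers are admissible, and even exact, for every such $g_p$.

Since $K$ is convex and is not a singleton, there are at least two choices of $p$. The single sequence $(w_n)$ cannot converge to both. $\square$

For example, let $\mathcal X=\mathcal Y^*$ with $\mathcal Y$ separable, and let $\varphi=\|\cdot-q\|$. A convergent method exists exactly when $\mathcal X$ is separable, that is, when $\mathcal X$ has the Radon–Nikodým property [11, 21]. Thus two stored cuts suffice in $\ell^1=c_0^*$, whereas no amount of memory suffices in $\ell^\infty=(\ell^1)^*$ or in $C[0,1]^*$.
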